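# The Optimal Sampling Rate for Detecting an Unknown Number of Elephant Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—An oracle that is told the number $k$ of elephant flows can detect them by sorting sampled packet counts. We determine, up to absolute constants, how much faster a detector must sample in the worst case when it knows only an upper bound $\gamma\ge3$ on $k$. Packets are independent draws from an arbitrary fixed distribution, and the sample size is Poisson. With error probability at most $\delta\le1/10$, the detector must return between 1 and $\gamma$ flows, each strictly larger than every flow left out. Relative to an oracle with the same error probability, the optimal increase in sampling rate is of order**

$$1+\frac{\sqrt{\log\gamma\,\log(1/\delta)}}{\log(1/\delta)+\log\log\gamma}.$$

**For fixed $\delta$ this grows like $\sqrt{\log\gamma}/\log\log\gamma$, whereas listing every split that the oracle can resolve costs at least order $\log\gamma$. The set returned by our algorithm contains every top set of at most $\gamma$ flows that the oracle can resolve. The algorithm looks for empty windows among the counts after slightly randomizing the sampling rate. Its constants are large, and the contribution is theoretical.**

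## I. Introduction

Traffic measurement trades overhead against knowledge. A switch that samples few packets stays fast, but the operator may then be unable to tell the large *elephant flows* from the *mouse flows* that need protection from them. The basic design question is how low the sampling rate can go.

Ros-Giralt et al. [2] expressed this question through the *detection likelihood*, the probability that the $k$ largest sampled counts belong to the $k$ largest flows. Evaluating it requires an oracle that knows the flow sizes. Gudibanda, Ros-Giralt and Lethin [1] replaced the oracle with a Dirichlet posterior. They also proposed to let the data choose $k$: report the deepest split whose estimated likelihood meets a target, and report nothing if there is none. Their aim was to operate at the oracle's sampling rate without the oracle and without a size threshold. Their convergence lemma bounds a posterior probability for a fixed split, and does not cover the effect of choosing the split.

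That effect is real. Among many flows of similar size, some wide gaps between counts appear by chance. The usual remedy is to protect all $\gamma$ candidate splits at once, which replaces $\log(1/\delta)$ by $\log(\gamma/\delta)$ in the sample size.

In this paper we find the worst-case cost of choosing the split, for stationary traffic under Poisson sampling (Theorem 1). At a fixed error probability the cost is unbounded in $\gamma$, so no detector stays within a constant factor of the oracle's rate on all traffic. Yet the cost is smaller than the square root of the union-bound cost. We also give a dynamic version that needs neither $\gamma$ nor a preset sample size, at an additional iterated-logarithm cost.

## II. Related Work

One line of research on elephant flows concerns compact data structures [3], [4]. A second concerns what can be inferred from sampled packets [1], [2], [5]. Our work belongs to the second, and we do not restrict memory.

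Much is known when the split is prescribed. Dyer and Owen [6] determine how many leading ranks of a Zipf–Poisson ensemble are correctly ordered. Jain et al. [7] identify the most frequent item with asymptotically optimal sample size, and Sood [8] verifies a Gaussian top set of given size. Hung and Fithian [9] verify a data-dependent number of ranks without a multiplicity correction. Their procedure stops at the first adjacent pair that it cannot separate, so a tie between two elephants typically blocks it.

Splitting ordered observations at a gap goes back at least to Tukey [10]. The closest formulation to ours is the MaxGap problem of Katariya, Tripathy and Nowak [11]. They sample $K$ populations adaptively to locate the largest true gap, and their upper bounds carry a factor $\log(K/\delta)$. Simultaneous confidence sets for ranks [12], [13] also permit a data-chosen split, by protecting all comparisons together. Degenne and Koolen [14] treat problems with several correct answers as $\delta\to0$ for a fixed instance, a limit in which the dependence on $\gamma$ disappears. We know of no earlier determination of that dependence for returning one correct split.

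Several of our tools have precedents. Randomization before selection is used in selective inference [15], and random thresholds are used for reproducible heavy hitters [16]. Multiplying the effects of two opposite shifts is a device from statistical mechanics [17]. Our lower bound combines the second-moment method for mixtures [18] with label exchanges, which are also used in [19].

## III. Mathematical Framework

### A. Detection with and without an Oracle

A *traffic distribution* is a probability vector $p$ on a countably infinite set of labels, with finite or infinite support. In the analysis we number the flows so that $p_1\ge p_2\ge\cdots$. The detector does not know this numbering.

Sampled packets arrive as a unit-rate Poisson process, and each belongs to flow $i$ independently with probability $p_i$. A *sample of size $t$* is this process on $[0,t]$. The counts $N_i(t)$ are then independent Poisson variables with means $tp_i$. For a fixed measurement period, $t$ is proportional to the sampling rate.

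Throughout, $\gamma\ge3$ is an integer, $0<\delta\le1/10$, logarithms are natural, and

$$L=\log\gamma,\qquad \ell=\log\frac1\delta,\qquad \Lambda(\gamma,\delta)=1+\frac{\sqrt{L\ell}}{\ell+\log L}.$$

*Definition 1: Cut.* A finite nonempty set $S$ of flows is a *cut* if $p_i>p_j$ for all $i\in S$ and $j\notin S$. The cuts are the sets $F_k=\{1,\dots,k\}$ with $p_k>p_{k+1}$, so they are nested.

In the terminology of [1], returning a cut means incurring zero quantum error.

*Definition 2: Resolvable cut.* The cut $F_k$ is *resolvable at $t$* if its detection likelihood meets the target:

$$P\Big(\min_{i\le k}N_i(t)>\max_{i>k}N_i(t)\Big)\ge1-\delta .$$

An oracle that knows such a $k$ succeeds with a sample of size $t$.

***Theorem 1: Optimal sampling rate without an oracle.*** *There are absolute constants $c,C>0$ such that the following holds for all $\gamma\ge3$ and $\delta\le1/10$, with $\Lambda=\Lambda(\gamma,\delta)$.*

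*(a) For every $p$ and every sample size, Algorithm 1 returns either nothing or a cut of at most $\gamma$ flows, with probability at least $1-\delta$. If $k\le\gamma$, $F_k$ is resolvable at $t$, and the sample size is at least $C\Lambda t$, then with probability at least $1-\delta$ it returns a cut of at most $\gamma$ flows that contains $F_k$.*

*(b) There is a $t>0$ with the following property. For every detector using a sample of size at most $c\Lambda t$, there is a distribution that has a cut of at most $\gamma$ flows resolvable at $t$, on which the detector returns a cut of at most $\gamma$ flows with probability less than $1-\delta$.*

Part (a) applies in particular to the deepest resolvable cut of at most $\gamma$ flows, which is the target in [1]. The returned cut may be deeper still. Part (b) covers randomized detectors that know $t$ and may return any cut of at most $\gamma$ flows.

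### B. Motivation of the Dithering Approach

The following outline is not used in the proofs. The square root of a Poisson count has noise of order one. We search on this scale for a window of width about $B$ that contains no observation.

Suppose the true positions of $R$ flows lie near the window. They all move away by chance with probability $e^{-\Theta(RB^2)}$. Among about $\gamma$ windows, one that looks nearly empty therefore has at most $R\approx L/B^2$ flows truly near it.

These flows could still fall on the wrong sides of the window. We prevent this by randomizing the window's position. Suppose that, given an empty window, some flow is about equally likely to be on either side. Then a shift by $h$ in one of the two directions makes an empty window more likely by a factor $e^{\Omega(Bh)-O(Rh^2)}$. Taking $h\approx B/R$, such ambiguous positions account for only a fraction $e^{-\Omega(B^2/R)}$ of the empty windows.

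This bound is conditional on the window being empty, so it applies to the first empty window in a scan without a union bound. Setting $B^2/R\approx\ell$ gives $B^2\approx\sqrt{L\ell}$. For Poisson counts, we shift the window by changing the sampling rate slightly, which we call *dithering*.

### C. Properties of Poisson Counts

For a Poisson count $N$ with mean $\mu$, we call $X=\sqrt N$ its *value* and write $\xi=\sqrt\mu$. The relative entropy between Poisson laws is $d(z\|\mu)=z\log(z/\mu)-z+\mu$.

*Property 1: Standard inequalities.* The Chernoff bound $e^{-d(z\|\mu)}$ applies to $P(N\ge z)$ for $z\ge\mu$ and to $P(N\le z)$ for $z\le\mu$. The inequality $\log x\le x-1$ gives

$$(\sqrt z-\sqrt\mu)^2\le d(z\|\mu)\le (z-\mu)^2/\mu. \tag{1}$$

The right side is at most $4(\sqrt\mu-\sqrt z)^2$ when $z\le\mu$. The left side implies, for $s\ge0$,

$$P(X\ge\xi+s)\le e^{-s^2},\qquad P(X\le\xi-s)\le e^{-s^2}. \tag{2}$$

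From $d(\mu+y\|\mu)=y^2\int_0^1\frac{1-u}{\mu+uy}\,du$ we obtain

$$d(\mu+\theta y\|\mu)\ge\theta^2d(\mu+y\|\mu)\qquad(y\ge0,\ 0\le\theta\le1). \tag{3}$$

If an event has probability at least $1/2$ under mean $z$ and probability $q\le1/2$ under mean $\mu$, the data processing inequality gives

$$2\,d(z\|\mu)\ge-\log\big(4q(1-q)\big). \tag{4}$$

Finally, a sum of independent indicators with mean $Q$ is at most $Q/2$ with probability at most $e^{-Q/8}$.

*Lemma 1: Fixed windows.* Let $I=[x-w,x+w)$ with $x\ge w\ge2$.

(i) If $\xi\le x$, then $P(X\ge x+w)\le2e^{-w^2}P(X\in I)$. If $\xi\ge x$, then $P(X<x-w)\le2e^{-w^2}P(X\in I)$.

(ii) In a sample of any traffic, the probability that $I$ contains no value and the set of flows above $I$ differs from $\{i:\xi_i>x\}$ is at most $2e^{-w^2}$.

(iii) If $x\ge2w$, then $P(X\notin I)\ge e^{-130w^2}$ for every mean.

*Proof:* See Appendix A. ∎

*Lemma 2: Margin of a resolvable cut.* Put $r_i=k+1-i$ for $i\le k$ and $r_i=i-k$ for $i>k$. If $F_k$ is resolvable at $t$, then for every $T>0$ there is a $\zeta\in(Tp_{k+1},Tp_k)$ such that

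$$d(\zeta\|Tp_i)\ge m\,(\ell+\log r_i)\quad\text{for all }i, \tag{5}$$

where $m=T/(60t)$.

*Proof:* See Appendix B. ∎

### D. Dithered Detection Algorithm

Fix a sufficiently large absolute constant $A$. Every requirement placed on it below is independent of $\gamma$, $\delta$ and $p$. Set

$$R=A\sqrt{1+L/\ell},\qquad B=\sqrt{AR\ell},\qquad \rho=\lfloor R^{1/4}\rfloor,\qquad g=\frac{B}{\rho+1}.$$

Then $B^2\ge A^2\ell$ and $R\le B^2$, and

$$RB^2=A^3(L+\ell),\qquad \frac{B^2}R=A\ell,\qquad g^2\ge\frac{A\ell\sqrt R}4,\qquad \beta:=4RB^2e^{-B^2}\le\frac\delta{1000}. \tag{6}$$

For each integer $j\ge21$, *cell* $j$ has center $x_j=jB$ and two windows,

$$I_j=[x_j-B,\ x_j+B),\qquad W_j=[x_j-20B,\ x_j+20B).$$

A *slot* is an interval $[hg,(h+1)g)$ with $h$ a nonnegative integer. Each $I_j$ consists of $2\rho+2$ slots. The dithering weight is

$$\varphi(u)=\exp\big(-900RB^2(u-\tfrac12)^2\big).$$

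> **Algorithm 1: dithered_detection($\gamma,\delta$)**
>
> Split a sample of size $5T$ into independent samples 1–4, of sizes $T,2T,T,T$.
>
> 1. Let $y$ be the $(\gamma+1)$-th largest value in sample 1, counting unseen flows as 0. Call cell $j$ *admissible* if $x_j-20B>y$ and $W_j$ contains at most $\rho$ values of sample 1.
> 2. For each admissible $j$, independently draw $U_j\in[0,1]$ with density proportional to $\varphi$. Read sample 2 at time $Te^{U_j/j}$, and call $j$ *clear* if no value then lies in $I_j$. For the lowest clear cell, record the set of flows above $I_j$ at that time.
> 3. Let $J'$ be the lowest admissible cell whose window $W_{J'}$ contains at most $\rho$ values of sample 3.
> 4. Examine every slot that lies in $I_{J'}$ or has its left endpoint in $(y,y+165B]$. If it contains no value of sample 4, record the set of flows above it.
> 5. Among the recorded sets with between 1 and $\gamma$ flows, return a largest one. If there is none, return nothing.

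All sufficiently high cells pass the tests in steps 1–3, so the scans terminate.

### E. Accuracy of the Algorithm

From now on $\mu_i=Tp_i$ and $\xi_i=\sqrt{\mu_i}$, and $X_i$ is the value of flow $i$ at time $T$. Flow $i$ is *local* to cell $j$ if $\xi_i\in[x_j-3B,x_j+3B)$. Let $n_j$ be the number of local flows, and let $Q_j=\sum_iP(X_i\in W_j)$. Cell $j$ is *good* if $n_j\le R$ and $Q_j\le RB^2$, and *bad* otherwise.

In step 2, let $E_j$ be the event that no local flow has its value in $I_j$. An *inversion* at $j$ occurs if $E_j$ holds and there are local flows $i,i'$ with $p_i\le p_{i'}$ such that $i$ is above $I_j$ and $i'$ is below it.

*Lemma 3: Dithering.* If $n_j\le R$, then

$$P(\text{inversion at }j)\le2e^{-B^2/(1000R)}\,P(E_j).$$

*Proof:* For real $u$, let $Z(u)$ be the probability that no local value lies in $I_j$ at time $Te^{u/j}$. Conditionally on this event, the local counts $N_i$ are independent. Let $\pi_i$ be the conditional probability that flow $i$ is above $I_j$. It is a nondecreasing function of $p_i$. Hence there is no inversion if the local flows above $I_j$ are exactly those with $\pi_i>1/2$. The conditional probability of an inversion is therefore at most

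$$\varepsilon(u)=\min\Big\{1,\ \sum_i\min(\pi_i,1-\pi_i)\Big\}.$$

With $G=\varphi Z$, it suffices to bound $\int_0^1\varepsilon G\big/\int_0^1G$.

The Poisson likelihood ratio gives, for real $h$,

$$\frac{Z(u+h)}{Z(u)}=\prod_i\exp\big(-\mu_ie^{u/j}(e^{h/j}-1)\big)\;\mathbb E\,e^{hN_i/j},$$

where the product is over local flows and the expectations use the conditional law at $u$. Put $a=1/(1000R)$ and multiply the identities for $h=a$ and $h=-a$. With $N_i'$ an independent copy of $N_i$,

$$\frac{Z(u+a)Z(u-a)}{Z(u)^2}=\exp\Big(-2\big(\cosh\tfrac aj-1\big)e^{u/j}\sum_i\mu_i\Big)\prod_i\mathbb E\cosh\frac{a(N_i-N_i')}{j}.$$

Let $u\in[0,1]$. Since $j\ge21$ and $\mu_i\le(j+3)^2B^2$, the first factor is at least $e^{-2a^2RB^2}$.

The two copies lie on opposite sides of $I_j$ with probability $2\pi_i(1-\pi_i)\ge\min(\pi_i,1-\pi_i)$. In that case their counts differ by more than $4jB^2$. The product is therefore at least

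$$1+\varepsilon(u)\big(\cosh(4aB^2)-1\big)\ge\tfrac12\varepsilon(u)e^{4aB^2}.$$

Also $\varphi(u+a)\varphi(u-a)=\varphi(u)^2e^{-1800a^2RB^2}$. Since $4aB^2-2000a^2RB^2=B^2/(500R)$, we obtain

$$G(u+a)G(u-a)\ge\tfrac12\,\varepsilon(u)\,G(u)^2e^{B^2/(500R)}.$$

Using $\varepsilon\le\sqrt\varepsilon$ and the arithmetic–geometric mean inequality,

$$\varepsilon(u)G(u)\le\sqrt2\,e^{-B^2/(1000R)}\cdot\frac{G(u+a)+G(u-a)}2 .$$

The interval $[a,1-a]$ thus contributes at most $\sqrt2\,e^{-B^2/(1000R)}$ to the ratio.

On the two remaining intervals, $G\le\varphi\le e^{-216RB^2}$. On $[0.4,0.6]$, Lemma 1(iii) gives $G\ge e^{-139RB^2}$. The remaining intervals therefore contribute at most $10a\,e^{-77RB^2}$. Adding the two contributions proves the claim. ∎

We next control the flows that are not local. Flow $i$ *strays at $j$* if

- $\xi_i<x_j-3B$ and $\sqrt{N_i(Te^{1/j})}\ge x_j-B$, or
- $\xi_i\ge x_j+3B$ and $\sqrt{N_i(T)}<x_j+B$.

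If no flow strays, every nonlocal flow stays on its own side of $I_j$ throughout $[T,Te^{1/j}]$. When applying this definition to a sample of size $T$, we extend the sample for the analysis only.

*Lemma 4: Stray flows.* For a good cell $j$, $\sum_iP(i\text{ strays at }j)\le\beta$.

*Proof:* Let $\xi_i<x_j-3B$, and condition on any count $N_i(Te^{1/j})=n\ge(j-1)^2B^2$. The expected number of these packets that arrive after $T$ is at most $n/j$. By Markov's inequality, with probability at least $1/2$,

$$N_i(T)\ge n(1-2/j)\ge(j-2)^2B^2.$$

So $P(i\text{ strays})\le2P(X_i\ge x_j-2B)$. Lemma 1(i), applied to $[x_j-4B,x_j-2B)$, bounds this by $4e^{-B^2}P(X_i\in W_j)$.

For $\xi_i\ge x_j+3B$, the same bound follows directly from Lemma 1(i) applied to $[x_j+2B,x_j+4B)$. Summing over $i$ gives $4e^{-B^2}Q_j\le\beta$. ∎

*Lemma 5: Screening.* If $n_j>2\rho$, then in a sample of size $T$,

$$P(W_j\text{ contains at most }\rho\text{ values})\le e^{-140n_jB^2}. \tag{7}$$

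Moreover, with probability at least $1-\delta/10$, every admissible cell $j$ is good and satisfies $|\{i:\xi_i\ge x_j-3B\}|\le\gamma$.

*Proof:* By (2), a local flow falls outside $W_j$ with probability at most $2e^{-289B^2}$. The event in (7) requires more than half of the local flows to do so. Its probability is at most $2^{n_j}(2e^{-289B^2})^{n_j/2}$, which gives (7).

Since $R>2\rho$, any bad cell is admissible with probability at most $e^{-RB^2/8}$. This follows from (7) if $n_j>R$, and from the bound for sums of indicators if $Q_j>RB^2$.

Every bad cell has $Q_j\ge R/2$, and each point lies in at most 40 windows $W_j$. Since $\sum_jQ_j\le40T$, there are finitely many bad cells. Put $h=\lceil\gamma/\delta\rceil$. The highest $h-1$ bad cells (all of them, if there are fewer) include an admissible one with probability at most $(\gamma/\delta)e^{-RB^2/8}\le\delta/100$.

If there is an $h$-th highest bad cell $j$, the number of values at or above $x_j-20B$ has mean at least $hR/80\ge2\gamma$. It exceeds $\gamma$ except with probability $e^{-hR/640}\le\delta/100$. In that case $y\ge x_j-20B$, so neither $j$ nor any lower cell is admissible.

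Finally, let $j$ be the highest good cell with $|\{i:\xi_i\ge x_j-3B\}|>\gamma$, if one exists. By Lemma 4 and (2), all these flows have values at least $x_j-20B$, except with probability $\beta+Re^{-289B^2}\le2\beta$. Then again neither $j$ nor any lower cell is admissible. ∎

*Lemma 6: The lowest clear cell.* Condition on a sample 1 for which all admissible cells are good. Let $J$ be the lowest admissible cell for which $E_J$ holds. With probability at least $1-\delta/10$, step 2 selects $J$, and the recorded set $S$ is empty or a cut and satisfies

$$\{i:\xi_i\ge x_J+3B\}\subseteq S\subseteq\{i:\xi_i\ge x_J-3B\}. \tag{8}$$

*Proof:* Divide the admissible cells into six classes according to $j$ modulo 6. Within a class, the sets of local flows are disjoint, so events determined by different cells' local flows and dithers are independent. Fix a class, and let $J_0$ be its lowest cell for which $E_{J_0}$ holds. Lemma 3, independence and (6) give

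$$P(J_0=j,\ \text{inversion at }j)\le2\delta^{A/1000}P(J_0=j).$$

An inversion at $J_0$ thus has probability at most $2\delta^{A/1000}$.

Now fix $j$ in the class and a flow $i$ that is not local to $j$. This flow is local to at most one cell $j'$ of the class. Consider the event that $E_j$ holds and that $E_{j''}$ fails for all lower cells $j''\ne j'$ of the class. This event is independent of flow $i$ and contains $\{J_0=j\}$. It implies the event $O_j$ that $j$ is one of the two lowest cells of the class whose events $E$ hold. Hence

$$P(J_0=j,\ i\text{ strays at }j)\le P(O_j)\,P(i\text{ strays at }j).$$

Since $\sum_jP(O_j)\le2$, Lemma 4 shows that some flow strays at $J_0$ with probability at most $2\beta$.

The cell $J$ is one of the six cells $J_0$. Except with probability $12(\delta^{A/1000}+\beta)\le\delta/10$, it has no inversion and no stray flow. It is then clear, and its recorded set has the stated properties. No lower admissible cell is clear, because a clear cell satisfies $E_j$. ∎

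### F. Sampling Rate of the Algorithm

*Lemma 7: Neighborhood of a resolvable cut.* Suppose that $\zeta\in(\mu_{k+1},\mu_k)$ satisfies (5) with

$$m(\ell+\log\rho)\ge AB^2, \tag{9}$$

and put $x^*=\sqrt\zeta$. With probability at least $1-\delta/100$, a sample of size $T$ has the following properties.

(i) $X_i\ge x^*+2g$ for all $i\le k$.

(ii) $X_i<x^*$ for all $i>k$.

(iii) If $x^*\ge164B$, at most $\rho$ flows $i>k$ have $X_i\ge x^*-41B$.

*Proof:* Since $\ell+\log\rho\le\ell\rho$, condition (9) gives $m\ge A^2$ and $m\ell\ge Ag^2$. Put $q_i=\exp(-m(\ell+\log r_i)/16)$. Then $\sum_iq_i\le4\delta^{m/16}\le\delta/200$.

For $i\le k$, (1) and (5) give $(\xi_i-x^*)^2\ge m(\ell+\log r_i)/4\ge16g^2$. By (2), flow $i$ violates (i) with probability at most $e^{-(\xi_i-x^*)^2/4}\le q_i$. For $i>k$, the Chernoff bound shows that flow $i$ violates (ii) with probability at most $q_i$.

For (iii), put $s=41B$, so that $x^*\ge4s$. If $i>k$ and $\xi_i>x^*-2s$, then $\xi_i>x^*/2$, and (1) gives $d(\zeta\|\mu_i)\le36s^2<AB^2$. By (5) and (9), this forces $r_i<\rho$.

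Every other flow $i>k$ satisfies $(x^*-s)^2-\mu_i\ge(\zeta-\mu_i)/4$. By (3) and the Chernoff bound, its value reaches $x^*-s$ with probability at most $q_i$. A union bound finishes the proof. ∎

*Proof of Theorem 1(a):* Step 4 examines at most $167(\rho+1)$ slots, chosen independently of sample 4. By Lemma 1(ii) and (6), except with probability

$$334(\rho+1)e^{-g^2/4}\le\delta/100,$$

each set recorded in step 4 equals $\{i:\xi_i>x\}$, where $x$ is the center of its slot. Together with Lemmas 5 and 6, this shows that all recorded sets are empty or cuts, except with probability $0.21\delta$. This proves the first assertion. We work outside these exceptional events from now on.

For the second assertion, note that $B^2\le A^2(\ell+\sqrt{L\ell})$. Also $\rho\ge(L/\ell)^{1/8}$, so $\ell+\log\rho\ge(\ell+\log L)/8$. Hence

$$\frac{AB^2}{\ell+\log\rho}\le8A^3\Lambda .$$

By Lemma 2, conditions (5) and (9) hold once $5T\ge2400A^3\Lambda t$. The conclusions of Lemma 7 then hold in samples 1, 3 and 4, except with probability $0.03\delta$. In particular $y<x^*$, since $k\le\gamma$.

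Cuts are nested, so it suffices to find one recorded set that contains $F_k$ and has at most $\gamma$ flows. If $x^*\le y+164B$, the slot with left endpoint in $[x^*,x^*+g)$ is examined. It is empty in sample 4 and records $F_k$.

Suppose instead that $x^*>y+164B$. Let $j^*$ be the highest cell with $x_{j^*}+20B\le x^*$. Then $W_{j^*}\subseteq[x^*-41B,x^*)$, so $j^*$ is admissible and $J'\le j^*$. Any set satisfying the inclusions (8) for an admissible cell $j\le j^*$ contains $F_k$, and has at most $\gamma$ flows by Lemma 5.

Condition on sample 1. Let $\mathcal M$ be the set of admissible cells $j\le j^*$ with $n_j>2\rho$, and put

$$\sigma=\sum_{j\in\mathcal M}e^{-140n_jB^2}.$$

*Case $\sigma>\delta/100$.* Lemma 1(iii) gives $P(E_j)\ge e^{-130n_jB^2}$, so $\sum_{j\in\mathcal M}P(E_j)\ge e^{10B^2}\sigma$. One class modulo 6 carries at least a sixth of this sum. By independence within that class, some $E_j$ with $j\in\mathcal M$ holds, except with probability $\exp(-e^{10B^2}\delta/600)\le\delta/100$. Then $J\le j^*$, and step 2 records a suitable set.

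*Case $\sigma\le\delta/100$.* By (7), no cell of $\mathcal M$ passes the test in step 3, except with probability $\delta/100$. Then $n_{J'}\le2\rho$. By Lemma 4, only local flows have values in $I_{J'}$ in sample 4, except with probability $\beta$. One of its $2\rho+2$ slots is therefore empty, and step 4 records a suitable set.

The failure probabilities sum to less than $\delta$. ∎

## IV. Dynamic Sampling Implementation

The bound $\gamma$ and the preset sample size can both be removed. In round $r=1,2,\dots$, draw a fresh sample of size $2^r$. Run Algorithm 1 on it with error probability $\delta_r=\delta/(2r^3)$, once for each $\gamma_s=2^{2^s}$ with $1\le s\le r$. Report the largest set returned.

*Corollary 1: Detection given only the target.* For every $p$ and $\delta\le1/10$, the following holds with probability at least $1-\delta$. Every set ever reported is a cut. For all $k$ and $t$ such that $F_k$ is resolvable at $t$, a cut containing $F_k$ is reported within total sample size

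$$O\Big(t\cdot\frac{\ell'+\sqrt{\ell'\log k}}{\ell}\Big),\qquad \ell'=\ell+\log\log(3t).$$

*Proof:* The proof of Theorem 1(a) uses resolvability only through (5) and (9). Apply it in each run to the largest $k\le\gamma_s$, if any, that meets these conditions with that run's parameters. The total failure probability is at most $\sum_rr\delta_r<\delta$.

Let $\ell_r=\log(1/\delta_r)$. Inequality (5) remains true if $\ell$ is replaced by $\ell_r$ and $m$ by $m\ell/\ell_r$. Take the least $s$ with $\gamma_s\ge k$, so that $\log\gamma_s\le2\log(2k)$. The conditions then hold for $k$ whenever

$$2^r\ge Ct\,\frac{\ell_r+\sqrt{2\ell_r\log(2k)}}{\ell}.$$

Resolvability gives $k\le2t$ by Markov's inequality, so $s\le r$ in such a round. The first such round has $r=O(\log(3t))$, and hence $\ell_r=O(\ell')$. Its minimality and the geometric growth of the sample sizes give the bound. ∎

## V. Lower Bound Results

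### A. Returning One Cut

We hide one real gap in a long sequence of nearly equal flows. We show that a detector cannot notice the gap, and that without the gap it cannot return a cut reliably.

*Proof of Theorem 1(b):* First, a factor $1/2$ never suffices. If all traffic belongs to one flow, that flow is resolvable at $t=\ell$. A sample of size $\ell/2$ is empty with probability $\sqrt\delta$. For one of two possible labels, the detector therefore fails with probability at least $\sqrt\delta/2>\delta$.

If $L<100\ell$, then $\Lambda\le11$ and we are done. Assume $L\ge100\ell$, and set

$$M=\big\lfloor\sqrt{20L/\ell}\big\rfloor,\qquad H=\sqrt{M\ell/160},\qquad \Delta=H/M,\qquad \kappa=\frac{H^2}{16\log(7M/\delta)}.$$

These satisfy

$$44\le M\le L,\qquad \frac L9\le MH^2\le\frac L8,\qquad H\Delta=\frac\ell{160},\qquad \frac{\sqrt{L\ell}}{1280(\ell+\log L)}\le\kappa\le H^2 .$$

Since $\max(1/2,\kappa)\ge\Lambda/2560$, it remains to rule out the factor $\kappa$. Smaller factors are then ruled out too, because a detector may discard data.

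**Step 1: the traffic.** In this proof we number $\gamma+1$ flows in *increasing* order of size. Let $\xi_i=10H+i\Delta$, $\mu_i=\xi_i^2$, $T=\sum_i\mu_i$ and $t=T/\kappa$. Let $P_0$ be the law of independent Poisson counts with these means.

For $1\le a\le n=\lfloor\gamma/M\rfloor$, obtain $P_a$ by replacing the means of flows $(a-1)M+2,\dots,aM+1$ with their average. The total is unchanged, so $P_a$ describes a sample of size $T$ from a traffic distribution. On the square-root scale, there is now a gap of at least $H/2$ just below this block.

Place a threshold at distance $H/4$ above the lower end of the gap. At sample size $t$, distances shrink by a factor $\sqrt\kappa$. By (2), the probability that some value is not strictly on its own side of the rescaled threshold is at most

$$Me^{-H^2/(16\kappa)}+2\sum_{r\ge0}e^{-(H/4+r\Delta)^2/\kappa}\le\Big(M+2+\frac{4\kappa}{H\Delta}\Big)e^{-H^2/(16\kappa)}\le7Me^{-H^2/(16\kappa)}=\delta .$$

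Each of these $n$ distributions therefore has a cut of at most $\gamma$ flows resolvable at $t$.

Suppose a detector with sample size $T$ succeeds with probability at least $1-\delta$ on all of them, under every relabeling of the $\gamma+1$ flows. By sufficiency, we may assume that it uses only the final counts and independent randomness. By applying a uniformly random relabeling first, we may also assume that it is symmetric: permuting the counts permutes the law of its output in the same way.

Let $S_k=\{k+1,\dots,\gamma+1\}$, and let $\mathcal G$ be the event that the output is one of $S_1,\dots,S_\gamma$. Then $P_a(\mathcal G)\ge1-\delta$ for every $a\ge1$.

**Step 2: the gap cannot be noticed.** For Poisson means $\mu'$ and $\mu$, the likelihood ratio has second moment $\exp((\mu'-\mu)^2/\mu)$ under mean $\mu$. This is at most $e^{5H^2}$ for each altered flow. The blocks are disjoint, so the ratios $dP_a/dP_0$ are independent under $P_0$. The average $\bar P$ of $P_1,\dots,P_n$ thus satisfies

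$$\chi^2(\bar P\|P_0)\le\frac{e^{5MH^2}}n\le2M\gamma^{-3/8}\le\frac{\delta^2}{25}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\delta/10$. Therefore

$$P_0(\mathcal G^c)\le1.1\delta . \tag{10}$$

All remaining probabilities are under $P_0$.

**Step 3: the two boundary flows stay close.** For $1\le k\le\gamma$, let the *upper group* consist of those flows among $k+1,\dots,k+M$ that exist. Let the *lower group* consist of those among $k-M+1,\dots,k$ that exist. Call a flow *high* if its value exceeds $\xi_k+10H$, and *low* if its value is below $\xi_k-10H$. Let $\mathcal T_k$ be the event that at most a quarter of the upper group is high and at most a quarter of the lower group is low.

A high flow in the upper group, or a low flow in the lower group, deviates from its $\xi_i$ by more than $9H$. There are at most $2\gamma$ groups of full size $M$. Smaller groups use only the $M$ largest and the $M$ smallest flows. By (2), some $\mathcal T_k$ fails with probability at most

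$$2\gamma\,2^Me^{-81MH^2/4}+4Me^{-81H^2}\le2\gamma^{-1/4}+4Me^{-M}\le0.01 .$$

Put $\mathcal A_k=\{\text{output}=S_k\}\cap\mathcal T_k$. With (10), we obtain $\sum_kP_0(\mathcal A_k)\ge0.88$.

For $i<i'$, exchanging the counts of flows $i$ and $i'$ multiplies the probability of a count vector by

$$(\mu_{i'}/\mu_i)^{N_i-N_{i'}}. \tag{11}$$

Take $i'$ in the upper group. Exchanging the counts of $k+1$ and $i'$ preserves both $\mathcal T_k$ and the probability of returning $S_k$. If $k+1$ is high and $i'$ is not, the exchange increases the probability of the count vector. Hence

$$P_0(\mathcal A_k,\ k+1\text{ high})\le P_0(\mathcal A_k,\ i'\text{ high}).$$

Averaging over $i'$ bounds the left side by $P_0(\mathcal A_k)/4$. The same argument in the lower group gives $P_0(\mathcal A_k,\ k\text{ low})\le P_0(\mathcal A_k)/4$. So on a part of $\mathcal A_k$ carrying at least half of its probability,

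$$N_{k+1}-N_k\le(\xi_k+10H)^2-(\xi_k-10H)^2=40H\xi_k .$$

**Step 4: exchanging the boundary flows.** We have $\log(\mu_{k+1}/\mu_k)\le2\Delta/\xi_k$. On the part of $\mathcal A_k$ just described, the factor (11) for flows $k$ and $k+1$ is therefore at least $e^{-80H\Delta}=\sqrt\delta$.

By symmetry, this exchange turns the output $S_k$ into $S_k'=(S_k\setminus\{k+1\})\cup\{k\}$. The sets $S_k'$ are distinct, and none is among $S_1,\dots,S_\gamma$. Thus

$$P_0(\mathcal G^c)\ge\frac{\sqrt\delta}2\sum_kP_0(\mathcal A_k)\ge0.44\sqrt\delta .$$

With (10) this gives $\delta\ge0.16$, a contradiction. ∎

### B. Returning All Cuts

The saving in Theorem 1(a) is not available to a method that recovers every resolvable cut.

*Proposition 1: Cost of a complete list.* Let $\gamma\ge10$ and $\delta\le1/10$. There is a $t>0$ with the following property. Suppose that, for every $p$, a detector outputs with probability at least $1-\delta$ a list that contains only cuts and includes every cut of at most $\gamma$ flows resolvable at $t$. Then its sample size exceeds $tL/(32\ell)$.

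*Proof:* Under $P_0$, take $n=\lfloor\gamma/2\rfloor$ pairs of flows, with both flows of pair $a$ having mean $\nu_a$. Choose the numbers $\sqrt{\nu_a}$ sufficiently far from each other and from zero. Under $P_a$, change the means of pair $a$ to $\nu_a\pm\frac12\sqrt{\nu_aL}$. This opens a gap of at least $\sqrt L/2$ on the square-root scale.

Let $T=2\sum_a\nu_a$ and $t=32\ell T/L$. By (2), the oracle fails on the new cut at size $t$ with probability at most $2\delta^2$, plus an arbitrarily small contribution from the other pairs. So this cut is resolvable at $t$.

Suppose size $T$ suffices. Let $\mathcal E_a$ be the event that some listed set splits pair $a$ and no listed set splits another pair. Then $P_a(\mathcal E_a)\ge0.9$. These events are disjoint, so $P_0(\mathcal E_a)\le1/n$ for some $a$. The ratio $dP_a/dP_0$ has second moment $\sqrt\gamma$ under $P_0$. The Cauchy–Schwarz inequality gives $0.81\le\sqrt\gamma/n$, which is false for $\gamma\ge10$. ∎

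## VI. Conclusions

For stationary traffic under Poisson sampling, with $\gamma\ge3$ and $\delta\le1/10$, we have determined up to absolute constants the worst-case sampling cost of not knowing the number of elephant flows. A detector can stay within a constant factor of the oracle's rate exactly when $\log\gamma=O(\log(1/\delta))$. At a fixed error probability the cost grows as $\sqrt{\log\gamma}/\log\log\gamma$. It is attained by an algorithm that uses the sampling rate as a source of randomness.

Our constants are too large for direct deployment, and the algorithm keeps a count for every sampled flow. It remains open to obtain the same guarantee with practical constants, with bounded memory, or for traffic that changes during the measurement period.

## Appendix

### A. Proof of the Fixed Window Lemma

(i) At $\xi=x$, (2) bounds each tail by $e^{-w^2}$, so $P(X\in I)\ge1/2$ and both inequalities hold. The Poisson family has a monotone likelihood ratio. Hence $P(X\ge x+w)/P(X\in I)$ is nondecreasing in the mean, and $P(X<x-w)/P(X\in I)$ is nonincreasing. This gives the claim for all positive means, and the case of mean zero is immediate.

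(ii) On the event in question, some flow $i$ is on the wrong side of $I$ and no other flow is in $I$. By (i) and independence, the probability is at most

$$2e^{-w^2}\sum_iP(X_i\in I)\prod_{i'\ne i}P(X_{i'}\notin I).$$

The sum is the probability that $I$ contains exactly one value, so it is at most 1.

(iii) If $|\xi-x|\ge2w$, then (2) gives $P(X\notin I)\ge1/2$. Otherwise let $z=(x-2w)^2<\mu$. The event $\{X<x-w\}$ has probability at least $1/2$ under mean $z$, and $d(z\|\mu)\le64w^2$ by (1). By (4), its probability under mean $\mu$ is at least $e^{-128w^2}/4\ge e^{-130w^2}$. ∎

### B. Proof of the Margin Lemma

Let $Y=\min_{i\le k}N_i(t)$ and $V=\max_{i>k}N_i(t)$, which are independent. Let $u\ge1$ be the least integer with $P(V\ge u)\le\sqrt\delta$. Since

$$\delta\ge P(Y\le V)\ge P(Y\le u-1)\,P(V\ge u-1),$$

we also have $P(Y<u)\le\sqrt\delta$. Choose $z>0$ so that a Poisson variable with mean $z$ is at least $u$ with probability exactly $1/2$.

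Put $q_i=P(N_i(t)<u)$ for $i\le k$ and $q_i=P(N_i(t)\ge u)$ for $i>k$. Each of the $r_i$ flows from the cut to flow $i$ is on the wrong side of $u$ with probability at least $q_i$. By independence, $(1-q_i)^{r_i}\ge1-\sqrt\delta$. Hence

$$q_i\le\sqrt\delta<\tfrac12,\qquad r_iq_i\le-\log(1-\sqrt\delta)\le1.5\sqrt\delta .$$

The first bound gives $tp_{k+1}<z<tp_k$. Write $d_i=d(z\|tp_i)$. Inserting the two bounds into (4), and using $\delta\le1/10$, gives

$$d_i\ge0.07,\qquad 2d_i\ge\ell/2+\log r_i-\log6 .$$

Therefore $\ell+\log r_i\le4d_i+3.6\le60d_i$. Since $d(\lambda z\|\lambda\mu)=\lambda\,d(z\|\mu)$ for $\lambda>0$, the choice $\zeta=zT/t$ proves (5). ∎
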